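# Efficient probabilistic inference via transport-constrained reweighting, and its critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D-BETEL of Chakraborty, Bhattacharya and Pati replaces the likelihood by a product of weights, chosen to bring the sample close to the model in a transport metric at the least cost in entropy. We develop its large-sample theory for the quadratic Wasserstein metric in Lagrangian form. When the constraint is tight, the product of the weights is asymptotically the parametric likelihood times a deterministic factor. This holds in every dimension $d$, and under mis-specification. For $d\le3$ the factor is negligible, so in a correct model the posterior is Fisher efficient and calibrated without a temperature. For $d\ge4$ calibration can fail, and a simulation-based recentering restores it. The tightest constraint gives the Voronoi maximum spacing estimator, whose limit law and leading bias follow. For a fixed multiplier and $d\le3$, credible sets are strictly conservative. Finally, a small floor on the weights gives robustness to nearly $\sqrt n$ adversarial outliers at no cost in efficiency.

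**Keywords:** Bernstein–von Mises theorem; Empirical likelihood; Maximum spacing; Robust inference; Wasserstein metric.

## 1 Introduction

A pseudo-likelihood can be combined with a prior only if its curvature reflects the information in the data. For finitely many moment conditions, the exponentially tilted empirical likelihood has this property (Schennach, 2005; Chib et al., 2018). Chakraborty et al. (2023) replaced the moment conditions by the requirement that the reweighted sample be close to a parametric distribution in a transport metric. They called the procedure D-BETEL, reported good coverage in simulations, and left its second-order theory open.

The theory for moment conditions does not apply. A transport constraint has as many dual variables as observations, and the empirical Wasserstein distance is of order $n^{-1/d}$ for $d\ge3$. It is therefore unclear whether the posterior even contracts at the parametric rate.

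We show that under a tight constraint, all but a negligible number of the weights depend on the parameter as the model density does. The remaining errors are local, and their sum is nearly deterministic. This yields a Bernstein–von Mises theorem with the Fisher information in every dimension. The dimension affects only the center of the posterior, and it begins to do so at $d=4$.

To our knowledge, no limit law for this likelihood was previously available. The closest work is Jacobs et al. (2026), who minimize the optimal *value* of the same program and derive its dual and an algorithm. Limit theorems for transport costs and potentials (del Barrio et al., 2025; González-Sanz et al., 2026) concern different statistics.

There is also a connection to the maximum spacing method (Cheng and Amin, 1983; Ranneby, 1984). Ranneby et al. (2005) proposed multivariate versions based on Voronoi cells and on nearest-neighbor balls. Asymptotic normality is known for the second (Kuljus and Ranneby, 2020). The first is an endpoint of D-BETEL, and our results determine when it is efficient.

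The proofs use the known comparison principle for transport proximal problems (Jacobs et al., 2020; Léger and Sylvestre, 2025) and the stabilization approach to spacing statistics (Baryshnikov et al., 2009). The main new step is a deterministic proof that the weights are local, although they solve a global program.

## 2 The D-BETEL likelihood

Let $x_1,\dots,x_n$ be independent draws from a distribution $P$ on $\mathbb R^d$ with density $p$, and let $P_n$ be their empirical measure. Let $F_\theta$ have density $f_\theta$ and score $s_\theta=\nabla_\theta\log f_\theta$. For a probability vector $w$, put $\nu_{w,x}=\sum_iw_i\delta_{x_i}$. Define
$$w(\theta)=\arg\min_w\Big\{\sum_iw_i\log w_i+\lambda W_2^2(F_\theta,\nu_{w,x})\Big\},\qquad L_\lambda(\theta)=\prod_iw_i(\theta),\tag{2.1}$$
and $\pi_\lambda(\theta\mid x)\propto\pi(\theta)L_\lambda(\theta)$. For $\lambda=\infty$, let $w_i(\theta)$ be the $F_\theta$-probability of the Voronoi cell of $x_i$. These weights attain the smallest feasible distance.

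This is the Lagrangian form of D-BETEL, equation (2.5) of Chakraborty et al. (2023), with $\mathrm D=W_2$. We hold the multiplier constant across $\theta$, rather than the radius. With a fixed radius $\varepsilon$ the likelihood is constant on $\{\theta:W_2(F_\theta,P_n)\le\varepsilon\}$, so in a correct model that posterior does not contract.

### 2.1 Likelihood interpretation of D-BETEL

**Assumptions.**

1. $\Theta\subset\mathbb R^k$ is compact and convex with non-empty interior. The functions $\log f_\theta(y)$ and $\log p(y)$ are smooth in $(\theta,y)$. They and each of their derivatives are bounded in absolute value by a polynomial in $|y|$. Also $f_\theta(y)+p(y)\le Ce^{-|y|/C}$.
2. $M(\theta)=P\log f_\theta$ has a unique maximizer $\theta_0$, interior to $\Theta$, and $H=-\nabla^2M(\theta_0)$ is positive definite. The prior density is continuous, and positive at $\theta_0$.
3. The multiplier $\lambda=\lambda_n$ is deterministic, with $n^{2/d}(\log n)^{-C}\le\lambda_n\le\infty$.

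Non-degenerate finite Gaussian mixtures satisfy Assumption 1. If $P=F_{\theta_0}$, then $H$ is the Fisher information. Assumption 3 says that the penalty is felt at the spacing $n^{-1/d}$ of the data.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. Throughout, $c$ and $C$ are positive constants that may change from line to line.

**Theorem 1.** *Under Assumptions 1 and 3, there are deterministic $C^1$ functions $b_n$ such that, w.o.p., for all $\theta,\theta'\in\Theta$,*
$$\Big|\log\frac{L_\lambda(\theta)}{L_\lambda(\theta')}-\sum_{i=1}^n\log\frac{f_\theta(x_i)}{f_{\theta'}(x_i)}-n\{b_n(\theta)-b_n(\theta')\}\Big|\le n^{1/2-c}|\theta-\theta'|+n^{-1}.$$
*If $d\le3$, one can take $b_n=0$. If $d\ge4$, then*
$$\sup_\Theta|\nabla b_n|\le n^{-2/d+o(1)},\qquad|\nabla b_n(\theta)-\nabla b_n(\theta')|\le n^{-c}\big(|\theta-\theta'|+n^{-1/2}\big).\tag{2.2}$$

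Let $\hat\theta$ maximize $L_\lambda$, and let $\hat\theta_{\rm ML}$ be the maximum likelihood estimator.

**Theorem 2.** *Under Assumptions 1–3, there are deterministic vectors $\beta_n$ such that $|\hat\theta-\hat\theta_{\rm ML}-\beta_n|\le n^{-1/2-c}$ w.o.p., and*
$$\big\|\pi_\lambda(\cdot\mid x)-\mathrm N\big(\hat\theta_{\rm ML}+\beta_n,(nH)^{-1}\big)\big\|_{\rm TV}\to0\quad\text{in probability}.$$
*Here $\beta_n=0$ if $d\le3$, and $|\beta_n|\le n^{-2/d+o(1)}$ if $d\ge4$.*

All proofs are in the supplementary material.

For $d\le3$, the D-BETEL posterior thus merges with the ordinary posterior, although it uses the model only through the probabilities of polyhedra. In a correct model it attains the Cramér–Rao bound, and its credible ellipsoids have asymptotically exact coverage.

The merging also occurs under mis-specification. A tight constraint therefore gives no asymptotic protection against a fixed smooth contamination. Contaminating observations do receive small weights, but those weights enter the product just as small likelihood factors would.

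### 2.2 The critical dimension

Let $V_0$ be the Voronoi cell of the origin among the points of a unit Poisson process on $\mathbb R^d$. Let $Y$ be uniform on $V_0$, and let $\bar Y$ be the centroid of $V_0$. Put
$$\kappa_d=\frac{\mathbb E|Y|^2+(2/d)\,\mathbb E|Y-\bar Y|^2}{2(d-2)}>0.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold with $P=F_{\theta_0}$, $d\ge4$ and $\lambda=\infty$. Then*
$$n^{2/d}\beta_n\to\kappa_d\,H^{-1}\int f_{\theta_0}(y)^{1-2/d}\,\Delta_ys_{\theta_0}(y)\,dy.$$

For $F_\theta=\mathrm N(0,e^{2\theta}I)$ the integrand is positive. Equal-tailed credible intervals then undercover asymptotically when $d=4$, and their coverage tends to zero when $d\ge5$. The restriction $d\le3$ in Theorems 1 and 2 is therefore sharp. In particular, the Voronoi maximum spacing estimator is efficient throughout our class of models if and only if $d\le3$.

The shift can be removed by simulation, using the iteration familiar from indirect inference and bootstrap bias correction (Gouriéroux et al., 1993; Kuk, 1995). Let $\mathrm{bias}_n(\vartheta)=\mathbb E_\vartheta\hat\theta-\vartheta$, for samples of size $n$ from $F_\vartheta$. Start from $\tilde\theta_0=\hat\theta$, and let $\tilde\theta_{j+1}$ be the projection onto $\Theta$ of $\hat\theta-\mathrm{bias}_n(\tilde\theta_j)$.

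**Theorem 4.** *Let Assumptions 1–3 hold with $P=F_{\theta_0}$, in any dimension. There is $j_0$, independent of $n$, such that $|\tilde\theta_j-\hat\theta_{\rm ML}|\le n^{-1/2-c}$ w.o.p. for $j\ge j_0$. Consequently the D-BETEL posterior, translated by $\tilde\theta_j-\hat\theta$, merges with $\mathrm N(\hat\theta_{\rm ML},(nH)^{-1})$ in total variation.*

### 2.3 A fixed multiplier

When $\lambda$ is fixed, the weights are no longer local and the limit changes. Put
$$\mathcal A_\theta=\Delta+\nabla_y\log f_\theta\cdot\nabla,\qquad R_\theta=\{I-\mathcal A_\theta/(2\lambda)\}^{-1},\qquad u_\theta=R_\theta s_\theta,\qquad v_\theta=R_\theta u_\theta.$$

**Theorem 5.** *Let Assumptions 1 and 2 hold with $P=F_{\theta_0}$ and $d\le3$. Suppose $y\cdot\nabla_y\log f_\theta(y)\le C$, and fix $\lambda\in(0,\infty)$. With $H_\lambda=Pu_{\theta_0}u_{\theta_0}^{\mathsf T}$,*
$$\big\|\pi_\lambda(\cdot\mid x)-\mathrm N\big(\theta_0+H_\lambda^{-1}P_nv_{\theta_0},(nH_\lambda)^{-1}\big)\big\|_{\rm TV}\to0\quad\text{in probability}.$$
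*Moreover $H_\lambda-Pv_{\theta_0}v_{\theta_0}^{\mathsf T}$ is positive definite, so credible ellipsoids strictly overcover.*

For $\mathrm N(\theta,I)$, the center is the sample mean and the posterior standard deviation is too large by the factor $1+1/(2\lambda)$.

## 3 Robust Bayesian inference

One outlier can destroy $L_\lambda$. For $\mathrm N(\theta,1)$ and $\lambda=\infty$, an observation at $R\to\infty$ contributes about $R/2$ to the score, while the other contributions stay bounded. To prevent this, use
$$L_\lambda^\omega(\theta)=\prod_i\{w_i(\theta)+\omega\},\qquad\omega=\exp\{-(\log n)^a\}.$$

**Theorem 6.** *Let Assumptions 1–3 hold, and let $a$ be a sufficiently large constant. An adversary inspects the sample and replaces $m$ observations arbitrarily, keeping the points distinct. Form the posterior from $L^\omega_\lambda$ and the corrupted sample. Then, for some $C$:*

*(a) It contracts around $\theta_0+\beta_n$ at rate $n^{-1/2}+(\log n)^Cm/n$.*

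*(b) If $m=o\{\sqrt n/(\log n)^C\}$, it has the Gaussian limit of Theorem 2, with $\hat\theta_{\rm ML}$ computed from the uncorrupted sample.*

An error of order $m/n$ is unavoidable for any method (Donoho and Liu, 1988). The contamination term is thus optimal up to logarithms.

## 4 Discussion

Under a tight constraint, D-BETEL extracts all the Fisher information in every dimension. Its only asymptotic defect in a correct model is a deterministic shift, which appears in dimension four and can be removed.

Several questions remain open. We have not treated the ANDREW surrogate of Chakraborty et al. (2023), or a shrinking radius common to all $\theta$. Nor have we treated multipliers between the two regimes above, or fixed multipliers when $d\ge4$. The leading bias is computed only for $\lambda=\infty$, and Theorem 6 is informative only for a vanishing fraction of outliers.

---

# Supplementary material

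Sections S1–S4 prove the theorems. Section S5 contains the four auxiliary lemmas, which do not depend on the theorems.

## S1 Proofs of Theorems 1 and 2

### S1.1 Preliminaries

Write $\Lambda=\log n$, $h=1/(2\lambda)$ and $\ell=\log L_\lambda$. The notation $A\lessapprox B$, or $A=\tilde O(B)$, means $|A|\le\Lambda^CB$ for large $n$.

For a finite measure $G$ and distinct sites $x_i$, consider the equations
$$w_i=e^{\phi_i}=G(V_i),\qquad V_i=\{y:|y-x_i|^2+2h\phi_i\le|y-x_j|^2+2h\phi_j\ \text{ for all }j\}.\tag{S.1}$$
By Lemma S1 their solution for $G=F_\theta$ is $w(\theta)$.

Let $\mathcal X_n=\{x:p(x)\ge n^{-2/3}\}$. Then $\mathcal X_n\subset B(0,C\Lambda)$ and $P(\mathcal X_n^c)\lessapprox n^{-2/3}$. W.o.p.,
$$\max_i|x_i|\le\Lambda^2,\qquad\min_{i\ne j}|x_i-x_j|\ge e^{-\Lambda^2},\qquad\#\{i:x_i\notin\mathcal X_n\}\lessapprox n^{1/3}.$$
Lemma S1(c) then gives a constant $a_0\ge1$ such that
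$$w_i(\theta)\ge\exp(-\Lambda^{a_0})\quad\text{for all }i,\theta,\lambda.\tag{S.2}$$

For $x\in\mathcal X_n$ define the lengths
$$r=\{np(x)\}^{-1/d},\qquad\sigma=\Lambda^{a_1}r,\qquad\rho=\Lambda^{a_2}r,$$
and put $B_x=B(x,\rho)$. We have $cn^{-1/d}\le r\le n^{-1/(3d)}$ and
$$\int_{\mathcal X_n}p\,r^q\lessapprox n^{-q/d}\qquad(0\le q\le d).\tag{S.3}$$
On $B(x,3\rho)$, the densities $p$ and $f_\theta$ vary by a factor $1+\tilde O(r)$. Under Assumption 3, $h\lessapprox r^2$.

Take $a_2>a_1\ge2$. By Chernoff's bound and a covering argument, the following hold w.o.p. for all $x_i\in\mathcal X_n$:

- every ball of radius $\sigma/8$ in $B_{x_i}$ contains an observation;
- every ball of radius $2\sigma$ in $B_{x_i}$ contains at most $C\Lambda^{a_1d}$ observations;
- $B(x_i,3\rho)$ contains $\tilde O(1)$ observations.

The balls of radius $\sigma/8$ have $F_\theta$-mass at least $\exp(-\Lambda^C)$, with $C$ independent of $a_1,a_2$. Fix $a_1$ so large that the hypotheses of Lemma S3 hold on each $B_{x_i}$, for all $\theta$. Then fix $a_2$ so large that the error in that lemma is at most $\exp(-\Lambda^{a_0+1})$.

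Let $\chi(z)=\min\{1,(2-|z|)_+\}$. For a function $g$ on $B(0,2)$, let $\|g\|$ be its supremum norm plus its Lipschitz constant. For $x_i\in\mathcal X_n$, consider (S.1) with measure $\chi e^g\,dz$, parameter $h/\rho^2$, and sites $(x_j-x_i)/\rho$ for $x_j\in B_{x_i}$. Let $\Phi_i(g)$ be the log-weight of the site $0$. By Lemma S1(b), $\Phi_i$ is 1-Lipschitz in the supremum norm.

Finally put
$$g_{\theta,x}(z)=\log f_\theta(x+\rho z)-\log f_\theta(x).$$
This function and its first two $\theta$-derivatives have norm $\tilde O(r)$.

### S1.2 Proof of Theorem 1

**Step 1 (localization).** Fix $x_i\in\mathcal X_n$. Compare the full problem with the one whose measure is $\chi\{(y-x_i)/\rho\}F_\theta(dy)$ and whose sites are the observations in $B_{x_i}$. Lemma S3, (S.2) and rescaling give, uniformly in $\theta$,
$$\log w_i(\theta)=\log f_\theta(x_i)+d\log\rho(x_i)+\Phi_i(g_{\theta,x_i})+O(n^{-3}).$$
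For $x_i\notin\mathcal X_n$, Lemma S2 and (S.2) show that $\log w_i(\theta)$ is within $n^{-3}$ of a $\tilde O(1)$-Lipschitz function. The function $\log f_\theta(x_i)$ is also $\tilde O(1)$-Lipschitz.

Put $Z(\theta)=\sum_{x_i\in\mathcal X_n}\Phi_i(g_{\theta,x_i})$. It follows that w.o.p. the increments of $\ell-\sum_i\log f_\theta(x_i)-Z$ are at most $\tilde O(n^{1/3})|\theta-\theta'|+O(n^{-2})$.

**Step 2 (fluctuations).** Let $T=Z(\theta)-Z(\theta')$. Each of its terms is deterministically $\tilde O(n^{-1/(3d)})|\theta-\theta'|$.

Replace $x_1$ by an independent copy $x_1'$. This changes only the first term and those terms $i$ for which $B_{x_i}$ contains $x_1$ or $x_1'$. For every $y$,
$$P\{x\in\mathcal X_n:y\in B_x\}\lessapprox1/n,$$
because $p$ and $\rho$ are comparable at all such $x$. Hence every fixed moment of the number of changed terms is $\tilde O(1)$. Burkholder's inequality for the Doob martingale gives, for each $q\ge2$,
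$$\|T-\mathbb ET\|_{L^q}\lessapprox n^{1/2-1/(3d)}|\theta-\theta'|.$$
Apply Markov's inequality, with $q$ large, to all pairs in an $n^{-3}$-net of $\Theta$. Since $Z$ is $n$-Lipschitz, w.o.p.
$$|T-\mathbb ET|\le n^{1/2-1/(4d)}|\theta-\theta'|+O(n^{-2})\quad\text{for all }\theta,\theta'.$$

**Step 3 (the mean).** Define $b_n$, up to a constant, by $n\{b_n(\theta)-b_n(\theta')\}=\mathbb ET$. If $d=1$, (S.3) shows that $nb_n$ is $\tilde O(1)$-Lipschitz, so it can be absorbed in the error.

Let $d\ge2$. By Lemma S4 and dominated convergence,
$$\nabla b_n(\theta)=\int_{\mathcal X_n}p(x)\,\mathbb E\big\{\Phi_1'(g_{\theta,x})[\nabla_\theta g_{\theta,x}]\ \big|\ x_1=x\big\}\,dx.\tag{S.4}$$
Given $x_1=x$, the number $m$ of other local sites is binomial with mean $\tilde O(1)$. Given $m$, these sites are independent, with density within a factor $1+\tilde O(r)$ of the uniform density on the unit ball.

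Fix $0<\alpha<\min\{1,2d/(d+4)\}$. We make three replacements in the conditional expectation.

- Replace $\nabla_\theta g_{\theta,x}$ by its linear part $\gamma(z)=\rho\nabla s_\theta(x)z$. The error is $\tilde O(r^2)$.
- Replace $\Phi_1'(g_{\theta,x})$ by $\Phi_1'(0)$. By (S.12), the error is $\tilde O(r^{1+\alpha})$.
- Replace the sites by uniform ones. A coupling fails with probability $\tilde O(r)$, so the error is $\tilde O(r^2)$.

What remains has mean zero. Indeed, $\chi$ is even and $\gamma$ is odd, so $\Phi_1'(0)[\gamma]$ changes sign when the sites are reflected through the origin. By (S.3),
$$|\nabla b_n|\lessapprox n^{-(1+\alpha)/d}.$$
Take $\alpha=1/2$ if $d=2$, and $\alpha=3/4$ if $d=3$. Then $n|\nabla b_n|\le n^{1/2-c}$, so $b_n$ is again absorbed.

If $d\ge4$, every $\alpha<1$ is allowed, which gives the first bound in (2.2). Applying (S.12) to $g_{\theta,x}$ and $g_{\theta',x}$ in (S.4) gives
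$$|\nabla b_n(\theta)-\nabla b_n(\theta')|\lessapprox n^{-1/d}|\theta-\theta'|^\alpha.$$
Since $t^\alpha\le n^{(1-\alpha)/2}(t+n^{-1/2})$, the choice $\alpha=1-1/d$ gives the second bound. ∎

### S1.3 Proof of Theorem 2

Let $\theta_n$ maximize $M+b_n$, and put $\beta_n=\theta_n-\theta_0$. Assumption 2 and compactness give $M(\theta)\le M(\theta_0)-c|\theta-\theta_0|^2$. Hence $|\beta_n|\le C\sup|\nabla b_n|$. For large $n$ the point $\theta_n$ is interior, and its first-order condition together with (2.2) gives
$$H\beta_n=\nabla b_n(\theta_0)+O\{n^{-c}(|\beta_n|+n^{-1/2})\}.\tag{S.5}$$
Since $\theta_n\to\theta_0$, we also have, on all of $\Theta$,
$$M(\theta)-M(\theta_n)-\nabla M(\theta_n)\cdot(\theta-\theta_n)\le-c|\theta-\theta_n|^2.$$

Let $\mathbb G_n=\sqrt n(P_n-P)$ and $A_n=1+\sup_\theta(|\mathbb G_ns_\theta|+|\mathbb G_n\nabla_\theta s_\theta|)$. By Rosenthal's inequality and Sobolev embedding on $\Theta$, every moment of $A_n$ is bounded.

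Put $\ell_n(t)=\ell(\theta_n+t/\sqrt n)-\ell(\theta_n)$. Theorem 1 and Taylor expansion show that w.o.p., for all admissible $t$,
$$\begin{aligned}\ell_n(t)&=t^{\mathsf T}\mathbb G_ns_{\theta_0}-\tfrac12t^{\mathsf T}Ht+O\{n^{-c}A_n(1+|t|)^3\},\\ \ell_n(t)&\le-c|t|^2+CA_n(1+|t|).\end{aligned}\tag{S.6}$$
The first line gives the Gaussian approximation on bounded sets of $t$. The second gives an integrable envelope. As the prior density is bounded, and continuous and positive at $\theta_0$, the posterior of $t$ merges with $\mathrm N(H^{-1}\mathbb G_ns_{\theta_0},H^{-1})$.

The second line also confines the maximizer to $|t|\le CA_n$. Since $A_n\le n^\eta$ w.o.p. for every $\eta>0$, the first line then gives
$$\hat\theta=\theta_0+\beta_n+H^{-1}P_ns_{\theta_0}+O(n^{-1/2-c})\quad\text{w.o.p.}\tag{S.7}$$
The same argument for the ordinary likelihood gives (S.7) for $\hat\theta_{\rm ML}$ with $\beta_n=0$. ∎

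## S2 Proofs of Theorems 3 and 4

### S2.1 Proof of Theorem 3

Write $f=f_{\theta_0}$, and let $s$ be one coordinate of $s_{\theta_0}$. For $h=0$, the random variable in (S.4) is the mean of $s-s(x)$ over the local Voronoi cell of $x$, weighted by $\chi f$. It is always $\tilde O(r)$, so events of probability $\tilde O(r^2)$ contribute only $\tilde O(r^3)$.

Center at $x$, measure lengths in units of $r$, and put $e=\nabla\log f(x)$. By Poisson approximation, the other sites in $B_x$ are within total variation $\tilde O(r^2)$ of any Poisson process whose intensity there is $1+r\,e\cdot z+\tilde O(r^2)$.

We construct such a process by inversion, a classical device for Voronoi cells (Brown, 1979). Write $z^*=z/|z|^2$ and $\xi=re/(2d)$. Apply the map $z\mapsto(z^*+\xi)^*$ to a unit Poisson process. Inversion has Jacobian $|z|^{-2d}$, so the image has intensity
$$(1-2\xi\cdot z+|\xi|^2|z|^2)^{-d}=1+r\,e\cdot z+\tilde O(r^2)\quad\text{on }B(0,\Lambda^{a_2}).$$

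The cell of the origin is $\{y:2y\cdot z^*\le1\text{ for all other sites }z\}$. W.o.p. the original cell $V_0$ lies in $B(0,\Lambda^2)$. The new cell is then the image of $V_0$ under
$$y\mapsto\frac{y}{1+2\xi\cdot y},\qquad\text{with Jacobian }(1+2\xi\cdot y)^{-(d+1)},$$
and it is determined by the sites in $B_x$.

Pull the weighted mean back to $V_0$. The weight $f$ times the Jacobian is proportional to $1-(r/d)\,e\cdot y+\tilde O(r^2)$. The integrand becomes
$$r\,\nabla s(x)\cdot y-\frac{r^2}d(e\cdot y)(\nabla s(x)\cdot y)+\frac{r^2}2y^{\mathsf T}\nabla^2s(x)y+\tilde O(r^3).$$
By isotropy, $\mathbb EY=0$, $\mathbb EYY^{\mathsf T}=\mu_1I$ and $\mathbb E(Y-\bar Y)(Y-\bar Y)^{\mathsf T}=\mu_2I$. The conditional expectation in (S.4) therefore equals
$$r^2\Big\{\frac{\mu_1}2\Delta s(x)-\frac{\mu_1+\mu_2}d\,\nabla\log f(x)\cdot\nabla s(x)\Big\}+\tilde O(r^3).$$

Integrate against $f$ over $\mathcal X_n$. By (S.3), the remainder contributes $\tilde O(n^{-3/d})$. Integration by parts gives
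$$\int f^{1-2/d}\,\nabla\log f\cdot\nabla s=-\frac d{d-2}\int f^{1-2/d}\Delta s.$$
Hence, by dominated convergence,
$$n^{2/d}\nabla b_n(\theta_0)\to\Big(\frac{\mu_1}2+\frac{\mu_1+\mu_2}{d-2}\Big)\int f^{1-2/d}\Delta s_{\theta_0}.$$
The constant is $\kappa_d$. Since $n^{-1/2}\le n^{-2/d}$, (S.5) completes the proof. ∎

### S2.2 Proof of Theorem 4

The estimates of Section S1 hold uniformly for $P=F_\vartheta$, with $\vartheta$ in a small ball around $\theta_0$. Write $\beta_n(\vartheta)$ for the corresponding shift. Taking expectations in (S.7) gives
$$\mathrm{bias}_n(\vartheta)=\beta_n(\vartheta)+O(n^{-1/2-c}).$$

Suppose $|\vartheta-\vartheta'|\le n^{-1/2}$. The squared Hellinger distance between $F_\vartheta$ and $F_{\vartheta'}$ is $O(1/n)$. The total variation distance between their $n$-fold products is therefore bounded away from one. So some sample satisfies the w.o.p. conclusion of Theorem 2 for both parameters.

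The statistic $\hat\theta-\hat\theta_{\rm ML}$ has only one value at that sample. Hence $|\beta_n(\vartheta)-\beta_n(\vartheta')|\le2n^{-1/2-c}$. Subdividing a segment gives, for all $\vartheta,\vartheta'$ in the ball,
$$|\beta_n(\vartheta)-\beta_n(\vartheta')|\le2n^{-c}(|\vartheta-\vartheta'|+n^{-1/2}).$$

Let $e_j=|\tilde\theta_j-\hat\theta_{\rm ML}|$. W.o.p., $e_0=o(1)$ and $|\hat\theta_{\rm ML}-\theta_0|\le n^{-1/2+c/2}$. By induction the iterates stay in the ball, and
$$e_{j+1}\le|\beta_n(\theta_0)-\beta_n(\tilde\theta_j)|+Cn^{-1/2-c}\le Cn^{-c}e_j+Cn^{-1/2-c/2}.$$
A bounded number of iterations therefore suffices. The statement about the posterior follows from Theorem 2. ∎

## S3 Proof of Theorem 5

Here $h>0$ is fixed. Work on the event where (S.2) holds and $\max|x_i|\le\Lambda^2$. Write $F=F_\theta$, $f=f_\theta$ and $\nu=\nu_{w(\theta),x}$.

**Step 1 (the resolvent).** Let $\mathcal P$ be the class of smooth functions of $(\theta,y)$ that are polynomially bounded together with each derivative.

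For every $q$, the drift condition gives $h\mathcal A_\theta W\le W/2$ for $W=(C_q+|y|^2)^q$ with $C_q$ large. Given $g\in\mathcal P$, solve $v-h\mathcal A_\theta v=g$ on growing balls with zero boundary values. The maximum principle with these barriers yields a unique polynomially bounded solution on $\mathbb R^d$. Interior Schauder estimates on balls of polynomially small radius, and differentiation in $\theta$, show that it lies in $\mathcal P$.

By integration by parts, $R_\theta$ is symmetric in $L^2(F)$ and preserves means. Thus $F_\theta v_\theta=0$, and differentiating this identity gives $P\nabla_\theta v_{\theta_0}=-H_\lambda$. For a non-zero linear combination of coordinates, in $L^2(P)$,
$$\|u\|^2=\|v\|^2+2h\|\nabla v\|^2+h^2\|\mathcal Av\|^2>\|v\|^2,$$
because $v$ is not constant. This proves the last assertion of the theorem.

**Step 2 (the optimal value).** Put $\varphi_i=\log(nw_i)$. On $V_i$ define
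$$\varphi=\varphi_i,\qquad z=y-x_i,\qquad\psi=\varphi+|z|^2/(2h).$$
Then $\psi$ is locally Lipschitz with $h\nabla\psi=z$. Let $k_i=w_i\varphi_i-w_i+1/n\ge0$. The minimum in (2.1) plus $\log n$ is
$$J(\theta)=\int\psi\,dF=\sum_ik_i+\lambda\int|z|^2dF\lessapprox1.$$
Write $\bar J=J+1/n$. Both $t^2e^t$ and $e^t-1-t$ are at most $C(1+|t|)(te^t-e^t+1)$, and $|\varphi_i|\lessapprox1$. Hence, for every $q$,
$$\int\varphi^2dF\lessapprox J,\qquad0\le-\frac1n\sum_i\varphi_i\lessapprox J,\qquad\int(1+|y|)^q|z|^2dF\lessapprox\bar J.\tag{S.8}$$
The envelope theorem for the concave program in Lemma S1 gives $\nabla J=\int\psi s_\theta\,dF=\tilde O(\bar J^{1/2})$. Therefore
$$\bar J(\theta)\lessapprox\bar J(\theta_0)+|\theta-\theta_0|^2.$$

We claim that $J(\theta_0)=O_P(n^{-3/5})$. Partition $\mathbb R^d$ into cubes of side $\Lambda^{-C}$. Choose $C$ so that $\log p$ is 1-Lipschitz on each cube meeting $B(0,\Lambda^2)$, after rescaling that cube to unit size.

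Keep the $\tilde O(1)$ cubes with $P(Q)\ge\Lambda^2/n$, and let $P'$ be $P$ conditioned on their union. The discarded mass and $W_2^2(P,P')$ are $\tilde O(1/n)$. Share the weight $P'(Q)$ equally among the $N_Q$ observations in $Q$. By Bernstein's inequality and the chi-square bound, these weights have $\sum w_i\log(nw_i)\lessapprox1/n$ w.o.p.

For $N$ uniform points in the unit cube and $d\le3$, one has $\mathbb EW_2^2\le CN^{-2/3}$ (see del Barrio et al., 2025, Theorem 1.1). This bound transfers to $P(\cdot\mid Q)$ through the Knothe–Rosenblatt map, whose Lipschitz constant is bounded. The conditional expected transport cost is thus at most $C\sum_QP'(Q)N_Q^{-2/3}\lessapprox n^{-2/3}$. This proves the claim.

**Step 3 (smooth averages).** For $g\in\mathcal P$, Taylor's formula, Cauchy–Schwarz and (S.8) give
$$\int\psi g\,dF=\sum_iw_i\varphi_ig(x_i)+\tilde O(\bar J)=(\nu-P_n)g+\tilde O(\bar J),$$
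$$-h\int\psi\,\mathcal A_\theta g\,dF=\int z\cdot\nabla g\,dF=(F-\nu)g+\tilde O(\bar J).$$
Add these for $g=v_\theta$, and compare with the first for $g=u_\theta$. This yields
$$(P_n-\nu)u_\theta=P_nv_\theta+\tilde O(\bar J).\tag{S.9}$$

**Step 4 (the score).** Work with one coordinate of $\theta$. Let $U_i=\partial_\theta\log w_i$ and $e_i=U_i-u(x_i)$. By Lemma S2, $|e_i|\lessapprox1$.

Let $S_{ij}=V_i\cap V_j$ and $a_{ij}=|x_i-x_j|^{-1}\int_{S_{ij}}f$. Differentiating (S.1), as in Lemma S4, gives
$$w_iU_i+h\sum_ja_{ij}(U_i-U_j)=\int_{V_i}s\,dF.$$
This is a finite volume scheme for $u-h\mathcal Au=s$, and we use the standard energy argument (Eymard et al., 2000). Integrating the latter equation over $V_i$ and subtracting,
$$w_ie_i+h\sum_ja_{ij}(e_i-e_j)=\int_{V_i}\{u-u(x_i)\}\,dF-h\sum_j\int_{S_{ij}}\zeta_{ij}f,$$
where
$$\zeta_{ij}(y)=\frac{\nabla u(y)\cdot(x_j-x_i)-u(x_j)+u(x_i)}{|x_i-x_j|}=-\zeta_{ji}(y).$$
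Multiply by $e_i$, sum, and apply Cauchy–Schwarz:
$$\sum_iw_ie_i^2\le\sum_i\int_{V_i}\{u-u(x_i)\}^2dF+h\sum_{i<j}|x_i-x_j|\int_{S_{ij}}\zeta_{ij}^2f.$$
The first sum is $\tilde O(\bar J)$. For the second, note that for some $q$,
$$\zeta_{ij}^2\lessapprox(1+|y|^2)^q(|y-x_i|^2+|y-x_j|^2).$$
Apply the divergence theorem on each cell to $(1+|y|^2)^q|z|^2zf$, and use
$$(|z|^2z-|z'|^2z')\cdot(z-z')\ge\tfrac12(|z|^2+|z'|^2)|z-z'|^2.$$
The face terms dominate the second sum up to a factor $\tilde O(1)$. The volume terms are $\tilde O(\bar J)$ by (S.8). Hence $\sum w_ie_i^2\lessapprox\bar J$.

If $\varphi_i\ge-1$, then $|1/n-w_i|\le Cw_i|\varphi_i|$. Otherwise $|1/n-w_i|\le Ck_i$. It follows that $\sum(1/n-w_i)e_i=\tilde O(\bar J)$. Since $\sum w_iU_i=0$, (S.9) gives $n^{-1}\nabla\ell=P_nv_\theta+\tilde O(\bar J)$. Uniformly in $\theta$, therefore,
$$n^{-1}\nabla\ell(\theta)=P_nv_{\theta_0}-H_\lambda(\theta-\theta_0)+O_P\{\Lambda^C(n^{-3/5}+|\theta-\theta_0|^2)\}.\tag{S.10}$$

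**Step 5 (distant parameters).** Suppose that $-\sum\varphi_i=\sum(e^{\varphi_i}-1-\varphi_i)\le\sqrt n$. Then at most $2n^{3/4}$ indices have $\varphi_i>n^{-1/8}$.

For small $\eta>0$, w.o.p. every ball of radius $n^{-1/(8d)}$ centered in $B(0,\Lambda^\eta)$ contains more than $2n^{3/4}$ observations. Thus $\psi\le n^{-c}$ on $B(0,\Lambda^\eta)$, and $\psi\le C(1+|y|^2)$ everywhere. So $J(\theta)$ is smaller than every negative power of $\Lambda$.

By Pinsker's inequality, the bounded Lipschitz distance from $F_\theta$ to $P_n$ is at most $CJ(\theta)^{1/2}$. The distance from $F_\theta$ to $F_{\theta_0}$ is at least $c|\theta-\theta_0|$. To see this, test against a smooth truncation of $s_{\theta_0}$ near $\theta_0$, and use compactness elsewhere. Hence $|\theta-\theta_0|\le\Lambda^{-C-1}$, with $C$ as in (S.10).

Outside this ball, therefore, $-\sum\varphi_i>\sqrt n$. At $\theta_0$ the same sum is $o_P(\sqrt n)$, by (S.8) and Step 2. So $\ell(\theta)-\ell(\theta_0)\le-\sqrt n/2$ outside the ball, with probability tending to one. Inside it, (S.10) gives, uniformly,
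$$\ell(\theta_0+t/\sqrt n)-\ell(\theta_0)=t^{\mathsf T}\mathbb G_nv_{\theta_0}-\tfrac12t^{\mathsf T}H_\lambda t+o_P(|t|+|t|^2).$$
The conclusion follows as in Section S1.3. ∎

## S4 Proof of Theorem 6

Take $a\ge a_0+1$, and work on the events of Section S1.1 for the uncorrupted sample. Call $i$ *unaffected* if $x_i\in\mathcal X_n$ and $B_{x_i}$ contains no removed or inserted point.

For an unaffected $i$, Lemma S3 applies to the corrupted and uncorrupted problems. With (S.2), the corrupted weight $\tilde w_i$ satisfies $\log(\tilde w_i+\omega)=\log w_i+O(n^{-3})$.

If $B_{x_i}$ and $B_{x_j}$ meet, their radii are nearly equal and $x_j\in B(x_i,3\rho)$. So each point of $\mathbb R^d$ lies in $\tilde O(1)$ of these balls. All but $\tilde O(m+n^{1/3})$ indices are therefore unaffected.

Lemma S2 controls the remaining indices, wherever their sites lie. The increments of the corrupted $\log L_\lambda^\omega$ thus differ from those of the uncorrupted $\ell$ by at most
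$$\Lambda^C(m+n^{1/3})|\theta-\theta'|+n^{-1}.$$
This adds $\{\Lambda^Cm/\sqrt n+o(1)\}|t|+n^{-1}$ to the errors in (S.6), which proves (b).

For (a), let $A=A_n+\Lambda^Cm/\sqrt n$. The log-likelihood ratio is at least $-CA$ on $|t|\le1$, and at most $-c|t|^2+CA(1+|t|)$ everywhere. The posterior mass of $\{|t|>RA\}$ therefore tends to zero as $R\to\infty$, uniformly in $A\ge1$. ∎

## S5 Auxiliary results

All measures below are non-zero, finite and absolutely continuous, with finite second moment. For $h>0$ we now write $\psi(y)=\min_i\{\phi_i+|y-x_i|^2/(2h)\}$.

The duality and comparison statements in the first lemma are known in substance (Jacobs et al., 2026; Jacobs et al., 2020). We include the short proof.

**Lemma S1.** *(a) Equations (S.1) determine unique weights $w(G)$, and $w(F_\theta)=w(\theta)$.*

*(b) $w(tG)=t\,w(G)$ for $t>0$. If $G\le G'$, then $w_i(G)\le w_i(G')\le w_i(G)+(G'-G)(\mathbb R^d)$.*

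*(c) The smallest weight is at least the smallest $G$-mass of a Voronoi cell.*

*Proof.* The case $h=0$ is immediate, so let $h>0$. The concave function $\phi\mapsto\int\psi\,dG-\sum e^{\phi_i}$ tends to $-\infty$ at infinity. Its gradient is $(G(V_i)-e^{\phi_i})_i$, so its maximizer solves (S.1).

For $G=F_\theta$ and any probability vector $v$,
$$\lambda W_2^2(G,\nu_{v,x})\ge\int\psi\,dG-\sum v_i\phi_i,$$
with equality at $v=w$. Hence the objective in (2.1) at $v$ exceeds its value at $w$ by at least $\sum v_i\log(v_i/w_i)$. So $w$ is the unique minimizer.

Let $\phi,\phi'$ be solutions for $G\le G'$, and put $\delta=\phi-\phi'$. For $y\in V_i\cap V_j'$,
$$2h(\phi_j'-\phi_i')\le|y-x_i|^2-|y-x_j|^2\le2h(\phi_j-\phi_i).\tag{S.11}$$
In particular $\delta_i\le\delta_j$. For $I=\{i:\delta_i>0\}$, this gives $\bigcup_IV_i\subset\bigcup_IV_i'$. Thus $\sum_Iw_i\le\sum_Iw_i'$, and $I$ must be empty. This proves monotonicity and uniqueness.

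The upper bound in (b) follows by conservation of mass. Homogeneity holds because adding a constant to $\phi$ leaves the cells unchanged. For (c), the cell with the smallest $\phi_i$ contains its Voronoi cell. ∎

**Lemma S2.** *Let Assumption 1 hold and $\omega=\exp(-\Lambda^a)$. For any sites and any $h\ge0$, the function $\log\{w_i(\theta)+\omega\}$ is $\tilde O(1)$-Lipschitz.*

*Proof.* Let $t=|\theta-\theta'|$. On $B(0,\Lambda^{a+1})$ we have $f_{\theta'}\le e^{Kt}f_\theta$, with $1\le K\lessapprox1$. Outside this ball, $\int|f_{\theta'}-f_\theta|\le\omega t$. Lemma S1(b) gives
$$w_i(\theta')+\omega\le e^{Kt}w_i(\theta)+\omega t+\omega\le e^{Kt}\{w_i(\theta)+\omega\}.\qquad∎$$

**Lemma S3 (locality).** *Consider two problems (S.1) with the same $h\ge0$, each with at most $n$ sites and total mass at most one. Suppose that in $B=B(x,\rho)$ they have the same sites, including $x$, and the same density. Suppose this density varies on $B$ by at most a factor two. Let $\sigma>0$ satisfy $\sigma^2\ge2h$, and assume:*

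*(i) every ball of radius $\sigma/8$ in $B$ contains a site and has mass exceeding $n\exp\{-\sigma^2/(4h)\}$;*

*(ii) every ball of radius $2\sigma$ in $B$ contains at most $N$ sites.*

*If $q\ge1$ is an integer and $\rho\ge C_d\,qN^2\sigma$, the two weights of $x$ differ by at most $2^{-q}$.*

*Proof.* **Step 1 (cells are small).** We show that, in either problem, $|y-x_i|\le\sigma$ whenever $y\in V_i$ and one of $y,x_i$ lies in $B(x,\rho-\sigma)$.

Suppose instead that $D=|y-x_i|>\sigma$. Then $D^2-(D-3\sigma/8)^2\ge39\sigma^2/64$. Let $h>0$, and note that every $\phi_j\le0$.

First suppose $y\in B(x,\rho-\sigma)$. By (i), $\psi(y)\le\sigma^2/(128h)$. Move a distance $\sigma/2$ from $y$ toward $x_i$, and take the ball of radius $\sigma/8$ there. Its points are within $D-3\sigma/8$ of $x_i$. Hence $\psi\le-38\sigma^2/(128h)$ on that ball.

Next suppose $x_i\in B(x,\rho-\sigma)$. Move a distance $\sigma/2$ from $x_i$ toward $y$, and choose a site $x_j$ within $\sigma/8$ of that point. Then $|y-x_j|\le D-3\sigma/8$, so $y\in V_i$ forces $\phi_i\le-39\sigma^2/(128h)$. Hence $\psi\le-38\sigma^2/(128h)$ on $B(x_i,\sigma/8)$.

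In both cases $\psi\le-\sigma^2/(4h)$ on a ball of radius $\sigma/8$ in $B$. Since $\phi_l\le\psi$ on $V_l$, each cell meeting that ball has mass at most $\exp\{-\sigma^2/(4h)\}$. This contradicts (i).

If $h=0$, both cases exhibit a site closer to $y$ than $x_i$, again a contradiction. The two Voronoi cells of $x$ then coincide, which proves the lemma. Assume from now on that $h>0$.

**Step 2 (cells are not thin).** Let $x_j\in B(x,\rho-4\sigma)$. We show that every slab $\Sigma$ of width $t$ satisfies
$$G(V_j\cap\Sigma)\le CNw_j\,t/\sqrt h.$$
Let $K\subset B(x_j,\sigma)$ be the convex hull of $V_j$ and $B(x_j,\sqrt{2h})$. If $\phi_l>\phi_j+1$, the half-space
$$\{y:|y-x_j|^2+2h\phi_j\le|y-x_l|^2+2h\phi_l\}$$
contains both sets, and hence $K$. So, up to a null set, $K$ is covered by cells of mass at most $e\,w_j$. By Step 1 and (ii) there are at most $N$ such cells. Thus $G(K)\le eNw_j$.

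For any hyperplane, $K$ contains a point at distance at least $\sqrt{2h}$ from it. The cone from that point over the section lies in $K$. The section therefore has area at most $d\,\mathrm{vol}(K)/\sqrt{2h}$. Integrating across the slab proves the claim.

**Step 3 (decay).** For common sites let $\delta_i=\phi_i-\phi_i'$, and put
$$E(R)=\sum_{|x_i-x|\le R}(w_i-w_i')_+.$$
Let $\tau=C_1N^2\sigma$ with $C_1\ge2$, and suppose $R+2\tau\le\rho-4\sigma$. Let $\eta$ be a $1/\tau$-Lipschitz function with values in $[0,1]$, equal to one on $B(x,R)$ and zero outside $B(x,R+\tau)$. Then
$$E(R)\le\sum_{\delta_i>0}\eta(x_i)\{G(V_i)-G(V_i')\}.$$

Split the cells into the pieces $V_i\cap V_j'$. Suppose $\eta(x_i)>0$, $\delta_i>0$ and the piece is non-empty. Step 1 gives $|x_i-x_j|\le2\sigma$, so $x_j$ is a common site in $B(x,R+2\tau)$. By (S.11), $\delta_j\ge\delta_i>0$. The piece therefore contributes
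$$\{\eta(x_i)-\eta(x_j)\}\,G(V_i\cap V_j').$$
All other pieces contribute non-positive amounts.

For $i\ne j$, (S.11) also places the piece in a slab of width at most $h\delta_j/|x_i-x_j|$. By Step 2 its contribution is at most
$$\frac{|x_i-x_j|}\tau\cdot\frac{CNw_j'}{\sqrt h}\cdot\frac{h\delta_j}{|x_i-x_j|}\le\frac{CN\sigma}\tau(w_j-w_j').$$
Each $j$ occurs with at most $N$ indices $i$. For $C_1$ large, this gives $E(R)\le\frac12E(R+2\tau)$. Iterate $q$ times from $R=0$, use $E\le1$, and then exchange the two problems. ∎

**Lemma S4 (smoothness in the density).** *Let $d\ge2$ and $0\le h\le1$. Let $z_0=0$, and let $z_1,\dots,z_m$ be independent points of the unit ball with densities bounded by a constant. Let $\Phi(g)$ be the log-weight of $z_0$ for the measure $\chi e^g\,dz$.*

*Almost surely, $\Phi$ has directional derivatives $\Phi'(g)[\gamma]$, linear in $\gamma$ and bounded by $\sup|\gamma|$. If $\|g\|,\|g'\|\le1$ and $0<\alpha<\min\{1,2d/(d+4)\}$, then*
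$$\mathbb E\big|\Phi'(g)[\gamma]-\Phi'(g')[\gamma]\big|\le C(m+1)^C\|g-g'\|^\alpha\|\gamma\|.\tag{S.12}$$

*Proof.* Write $D_{ij}=|z_i-z_j|$, and let $D_{ijl}$ be the distance from $z_l$ to the line through $z_i,z_j$. These are almost surely positive. With sums over distinct indices, put
$$T_1=1+\sum_{i,j}D_{ij}^{-2}\Big(1+\sum_lD_{ijl}^{-1}\Big),\qquad T_2=1+\sum_{i,j,l}\max(D_{ij},D_{il})^{-d}.$$

The face $S_{ij}=V_i\cap V_j$ lies in the hyperplane
$$y\cdot(z_j-z_i)=h(\phi_j-\phi_i)+\tfrac12(|z_j|^2-|z_i|^2).$$
Let $a_{ij}=D_{ij}^{-1}\int_{S_{ij}}\chi e^g$. Suppose that $\phi$ and $g$ each change by at most $\delta$ in supremum norm.

The hyperplane then moves by at most $2\delta/D_{ij}$. Identify the old and new hyperplanes by orthogonal projection. Within them, the constraint due to $z_l$ moves by at most $C\delta/(D_{ij}D_{ijl})$. Since $\chi e^g$ is Lipschitz with bounded support, $a_{ij}$ changes by at most
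$$C\delta D_{ij}^{-2}\Big(1+\sum_lD_{ijl}^{-1}\Big).\tag{S.13}$$

In particular the cell masses are $C^1$ in $\phi$, with the usual derivatives $\partial G(V_i)/\partial\phi_j=ha_{ij}$ for $j\ne i$ (compare Kitagawa et al., 2019). Define
$$(\mathsf AU)_i=w_iU_i+h\sum_ja_{ij}(U_i-U_j).$$
Considering an extreme coordinate shows that $\max_i|U_i|\le\max_i|(\mathsf AU)_i|/w_i$. So $\mathsf A$ is invertible. By the implicit function theorem, the derivative of $\phi$ in the direction $\gamma$ solves
$$\mathsf AU=\mathsf b,\qquad\mathsf b_i=\int_{V_i}\gamma\chi e^g.$$
This proves the first assertion.

Now let $\delta=\|g-g'\|$. Lemma S1(b) gives $\max_i|\phi_i-\phi_i'|\le\delta$. The displacement bound for the hyperplanes and (S.13) show that every coordinate of
$$\mathsf A(U-U')=(\mathsf b-\mathsf b')-(\mathsf A-\mathsf A')U'$$
is at most $CT_1\delta\|\gamma\|$ in absolute value.

The Voronoi cell of $z_i$ contains a half-ball of radius $\frac12\min(1,t_i)$, where $t_i$ is the distance to its second nearest site. So $\min_iw_i\ge c/T_2$, by Lemma S1(c). Therefore
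$$|\Phi'(g)[\gamma]-\Phi'(g')[\gamma]|\le\|\gamma\|\min(2,CT_1T_2\delta)\le C\|\gamma\|(T_1T_2\delta)^\alpha.$$

It remains to bound the moments. For distinct indices, the pair $(z_j-z_i,z_l-z_i)$ has a bounded density with bounded support, even when one index is $0$. Integrating the singularities gives
$$\mathbb ET_1^{q_1}+\mathbb ET_2^{q_2}\le C(m+1)^C\qquad\text{for }q_1<d/2,\ q_2<2,$$
where we used $d/2\le d-1$. Since $\alpha(2/d+1/2)<1$, Hölder's inequality gives (S.12). ∎
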